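# Permanent Guessing Bias: How Training Can Lock a Network Into Single-Class Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrained classifier can send almost all of its inputs to one class. This effect is known as *Initial Guessing Bias* (IGB), and its level is measured by a variance ratio $\gamma$. Experiments have suggested that IGB delays learning but is eventually absorbed. We prove that stochastic gradient descent (SGD) can instead make it permanent.

We consider a ReLU network with one hidden layer of any fixed width, trained on $C\ge3$ balanced classes with a small learning rate $\eta$. Its normalized inputs have spread of order $\gamma^{-1/2}$. If $\gamma\gg\eta^{-2-1/(C-2)}$, then with high probability every hidden node dies within $O(\eta^{-2}\log(1/\eta))$ steps, and accuracy stays at chance forever. This holds for almost every initialization and for every such task, including noiseless, linearly separable ones. The exponent in this statement cannot be lowered, and the statement is false for two classes. We also prove permanent bias in networks of any depth when the data offset is large compared with $1/\eta$.

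## 1 Introduction

Choices made before training, such as the standardization of the data, shape the first predictions of a neural network. Francazi, Lucchi and Baity-Jesi (2024) showed that data offsets, max pooling and depth can each make an untrained network assign essentially the whole dataset to one class. They left the consequences for training as an open question. In their experiments, the time needed to absorb the bias grew with its level, while final convergence appeared largely unaffected.

In this paper we ask whether absorption has to happen at all. We find that **beyond an explicit level of IGB, SGD destroys the hidden layer before it can learn from the data.** The learning rate can be far below the stability threshold, and the labels can be perfectly clean. Our contributions are the following.

- **Permanence of IGB** (Thm. 5.1).
  - We follow discrete SGD, with both layers trained, from almost any initialization until the last hidden node dies.
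  - The result makes no assumption on how labels depend on inputs.
  - On Gaussian data with a large offset, the absorption time is exponential in $\gamma$ (Cor. 5.2).
- **The critical exponent** (Thm. 5.3).
  - For $\gamma\asymp\eta^{-\alpha}$, the collapse theorem holds when $\alpha>2+1/(C-2)$ and fails just below this value.
  - For $1<\alpha<2$, SGD can reach perfect accuracy on a task on which it collapses at larger $\alpha$.
- **Deep networks** (Thm. 5.4). With a large unnormalized offset, a ReLU MLP of any depth dies after two misclassified examples.

## 2 Related work

### 2.1 Guessing bias and trainability

Bassi et al. (2025) connect IGB to mean-field signal propagation. From gradients at initialization and from experiments, they associate persistent bias with vanishing gradients, and transient bias with stable gradients. The bias in our main theorem becomes permanent although the initial gradients neither vanish nor explode.

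It is classical that uncentered inputs worsen conditioning (LeCun et al., 1991). This accounts for a slowdown, but not for an irreversible failure.

### 2.2 Gradient noise and dead nodes

Networks can be dead at initialization (Lu et al., 2020), and plain SGD can get stuck on separable data (Wang et al., 2019). Dufort-Labbé et al. (2025) study noise-induced death through experiments and random-walk models.

Two results are closest to ours. Cornacchia et al. (2021) analyze single-output networks trained on purely random labels. In their model with orthonormal inputs, the hidden layer dies at large learning rates and survives at small ones. Chen et al. (2023) give local conditions under which a diffusion approximation of SGD is attracted to a vanishing neuron. Our theorem is global, treats informative labels, and gives exact death in finite time.

The slow drift in our proof is the sharpness-reducing flow of Blanc et al. (2020) and Li et al. (2022), the latter building on Katzenberger (1991). The limit theorem of Li et al. covers smooth losses and $O(\eta^{-2})$ steps, a horizon on which a node need not die. We rederive the flow by the perturbed test function method (Kushner, 1984), with error bounds that remain useful while the weights shrink by a power of $\eta$.

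## 3 Preliminaries

**Definition of permanent bias.** Let $G_c(t)$ be the fraction of the data assigned to class $c$ after $t$ steps, with ties broken by a fixed rule.

> **Definition 3.1.** A hidden node is *dead* if its preactivation is negative on every input. The guessing bias is *permanent* if $\max_cG_c(t)=1$ for all sufficiently large $t$.

The favored class may change over time. On a balanced task, permanent bias means accuracy $1/C$.

**Setting and main notation.** The network is
$$O(x)=\beta+\sum_{j=1}^Na_j\,(W_j\cdot x)_+,\qquad W_j\in\mathbb R^d,\quad a_j,\beta\in\mathbb R^C .$$
Each step draws $B$ independent examples, from a population or with replacement from a dataset. The residuals are $r^i=e_{y^i}-\operatorname{softmax}(O(x^i))$. SGD on the cross-entropy reads
$$\Delta W_j=\frac\eta B\sum_i\mathbb 1_{\{W_j\cdot x^i>0\}}(a_j\cdot r^i)\,x^i,\qquad \Delta a_j=\frac\eta B\sum_i(W_j\cdot x^i)_+\,r^i,\qquad\Delta\beta=\frac{\kappa\eta}B\sum_ir^i .$$
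Ordinary SGD has $\kappa=1$. Allowing any fixed $\kappa>0$ covers, by rescaling, inputs of any constant norm. It therefore also covers hidden biases, viewed as a constant input coordinate.

> **Definition 3.2.** Fix a unit vector $m$. A task is *$\epsilon$-concentrated* if its label is uniform on $\{1,\dots,C\}$ and its inputs satisfy $|x-m|\le\epsilon$ and $|m\cdot x-1|\le\epsilon^2$.

For unit-norm inputs, the second inequality follows from the first. The inputs may be normalized offset data, or the normalized features of a frozen backbone.

**Relation to the level of IGB.** The ratio $\gamma$ compares the variance, over the weights, of the mean output with the average variance of the output over the data. For Kaiming weights and null biases, the output covariance is proportional to the arc-cosine kernel (Cho and Saul, 2009). Near $m$ this kernel equals $x\cdot x'+O(|x-x'|^3)$. Hence
$$\gamma=\frac{1+o(1)}{\mathbb E|x-\mathbb Ex|^2}\qquad(\epsilon\to0).$$
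So $\gamma\asymp\epsilon^{-2}$ whenever typical and maximal deviations are comparable. Random output biases of fixed variance change only the constant.

## 4 Permanence of IGB: a first insight into the mechanism

This section is heuristic. Put $\nu=1/(C-2)$ and $w_j=W_j\cdot m$.

Under strong IGB, the network barely distinguishes its inputs. To leading order it sees one input with a random label, so even deterministic labels act as noise. After order $1/\eta$ steps, the centered logits fluctuate around zero with amplitude $\sqrt\eta$.

On the slower scale $\tau=\eta^2t/(2BC)$, this noise damps the weights. The preactivation $w_j$ is coupled to all $C-1$ independent logits, whereas each component of $a_j$ is coupled to one. As a result,
$$w_j\approx e^{-(C-1)\tau},\qquad |a_j|\approx e^{-\tau}.$$
The logit fluctuations shake $w_j$ by $\sqrt\eta\,|a_j|$. The node therefore reaches the kink of the ReLU when $e^{-(C-2)\tau}\approx\sqrt\eta$. At that time, one step moves $w_j$ by
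$$\eta|a_j|\approx\eta^{1+\nu/2}.$$
The data occupy a band of preactivations of width $\epsilon$. If a step is much longer than this, the node jumps over the whole band and never receives a gradient again.

## 5 Permanent bias: emergence and threshold

### 5.1 Single hidden layer

> **Theorem 5.1 (Permanent bias).** Fix $C\ge3$, $N$, $d$, $B$, $\kappa$ and $m$. For Lebesgue-almost every initial parameter vector and every $\delta>0$, there is $c>0$ with the following property. Suppose that
> $$\eta\le c,\qquad \epsilon\le c\,\eta^{1+\nu/2}.$$
> Then, for every $\epsilon$-concentrated task, with probability at least $1-\delta$:
>
> I. All hidden nodes are dead by step $2BC\nu\,\eta^{-2}\log(1/\eta)$. From then on, $\max_cG_c(t)=1$.
>
> II. The population loss never falls below $\log C-O(\epsilon)$.

When $\gamma\asymp\epsilon^{-2}$, the condition is $\gamma\gg\eta^{-2-1/(C-2)}$. The theorem applies to any initialization with a density, such as Kaiming weights with output biases of arbitrarily small variance.

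The proof has four parts:

- **(A)** A change of variables removes the fast logit fluctuations (App. A).
- **(B)** The two limiting flows avoid all degenerate configurations for almost every initialization (App. B).
- **(C)** Every surviving node is carried to the kink (App. C, Steps 1–4).
- **(D)** The renewal theorem shows that each node jumps over the data (App. C, Step 5).

**The role of the number of classes.** Suppose that $C=2$ and $\epsilon=0$. The centered output weight $a$ and the residual $r$ are then scalars, and a step multiplies $w\pm a$ by $1\pm\eta r>0$. A node with $w>|a|$ never dies. By continuity, it survives any fixed number of steps when $\epsilon$ is small enough. Thus Thm. 5.1 is false for two classes.

> **Corollary 5.2 (Gaussian data).** Let $x=(z+Km)/|z+Km|$, where $z$ follows a fixed Gaussian law within each of $C\geq3$ balanced classes. Fix an initialization, $\delta$ and $\eta\le c$ as in Thm. 5.1. There is $c'>0$ such that, for large $K$, with probability at least $1-2\delta$,
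> $$\max_cG_c(t)\ge1-e^{-c'K^2}\quad\text{for all}\quad 2BC\nu\,\eta^{-2}\log(1/\eta)\le t\le e^{c'K^2}.$$

*Proof.* Take $\epsilon=c\eta^{1+\nu/2}$. For some $c'>0$ and large $K$, we have $\mathbb P(|x-m|>\epsilon)\le e^{-2c'K^2}$. Replace such inputs by $m$ and apply Thm. 5.1. With probability tending to one, no replacement is needed during the first $e^{c'K^2}$ steps. The proof of Thm. 5.1 shows that the dead nodes are inactive on every input that was not replaced. ∎

### 5.2 The critical exponent

Let $\xi^{(y)}=e_y-\mathbf 1/C$. For $d\ge C$, identify the span of these vectors with a subspace of $m^\perp$. The *simplex task* has inputs $x=m+\epsilon\,\xi^{(y)}$. It is $\epsilon$-concentrated, noiseless and linearly separable, and it has $\gamma\asymp\epsilon^{-2}$.

> **Theorem 5.3 (Below the threshold).** Consider the simplex task with $N\ge C\ge3$, $B=\kappa=1$, $\epsilon=\eta^{\alpha/2}$ and $\eta\to0$.
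>
> I. Let $2<\alpha<2+\nu$. From a nonempty open set of initializations, with probability tending to one, some node stays alive for $\Omega(\eta^{-\alpha})$ steps. Hence the exponent in Thm. 5.1 is optimal.
>
> II. Let $1<\alpha<2$. From a nonempty open set of initializations, with probability at least $1/2$, the network classifies every input correctly at a deterministic step $T=O\big(\log(1/\eta)/(\eta\epsilon)\big)$.

The proof is in App. D. By Thm. 5.1, almost every point of these same open sets leads to permanent bias once $\alpha>2+\nu$.

### 5.3 Deep architectures

Francazi et al. (2024) tune IGB by adding an offset without renormalizing. When the offset is very large, a simpler overshoot mechanism operates at every depth.

> **Theorem 5.4.** Consider a bias-free ReLU MLP with $L$ hidden layers of fixed widths, each at least $N$, and Kaiming normal weights. Train all layers by SGD with $B=1$ on $C\ge2$ balanced classes. Let the inputs be $Km+z$, with $z$ uniformly bounded. Suppose that $\eta\le1$ and $\eta K\to\infty$. With probability at least $1-2C^2L^2(3/4)^N-o(1)$, every first-layer node is dead after the second misclassified example.

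The proof is in App. E. Unlike Thm. 5.1, this result concerns unstable learning rates.

## 6 Discussion

Strong IGB can decide whether a network learns at all. Two effects combine in the failure. Nearly identical inputs turn informative labels into noise, and the flat side of the ReLU makes the resulting damage irreversible.

A stable learning rate does not protect against this. In Thm. 5.1, the product of $\eta$ and the curvature tends to zero. Collapse occurs whenever $\gamma^{-(C-2)/(2C-3)}\ll\eta\ll1$, so the learning rate has to be chosen with the level of IGB in mind. The dependence on $C$ also shows that binary experiments can miss the effect.

## Impact statement

This work is theoretical. It identifies conditions under which training ends in single-class predictions, which may help in diagnosing failed runs and in choosing data preprocessing.

## References

- S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
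- P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611, 2021.
- A. Bassi, M. Baity-Jesi, A. Lucchi, C. Albert, E. Francazi. When bias meets trainability: connecting theories of initialization. arXiv:2505.12096, 2025.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- E. Cornacchia, J. Hązła, I. Nachum, A. Yehudayoff. Regularization by misclassification in ReLU neural networks. arXiv:2111.02154, 2021.
- S. Dufort-Labbé et al. Maxwell's demon at work: efficient pruning by leveraging saturation of neurons. TMLR, 2025.
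- K. Falconer. Differentiation of the limit mapping in a dynamical system. J. London Math. Soc., 1983.
- E. Francazi, A. Lucchi, M. Baity-Jesi. Initial guessing bias: how untrained networks favor some classes. ICML, 2024.
- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.
- H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
- Y. LeCun, I. Kanter, S. Solla. Eigenvalues of covariance matrices: application to neural-network learning. Phys. Rev. Lett., 1991.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- L. Lu, Y. Shin, Y. Su, G. Karniadakis. Dying ReLU and initialization: theory and numerical examples. Commun. Comput. Phys., 2020.
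- G. Wang, G. Giannakis, J. Chen. Learning ReLU networks on linearly separable data: algorithm, optimality, and generalization. IEEE Trans. Signal Process., 2019.

# Appendix

## A Notation and one-step estimates

Implicit constants may depend on the fixed parameters, the initialization and the stated stopping thresholds. They never depend on $\eta$, $\epsilon$, $t$ or the task. The letter $c$ denotes a positive constant that may change between lines. A superscript $+$ denotes the next step, and $\mathbb E_t$ conditions on the past.

Let $V=\mathbf 1^\perp\subset\mathbb R^C$ and $n=\dim V=C-1$. The components of $a_j$ and $\beta$ along $\mathbf 1$ affect neither predictions nor updates, so we take $a_j,\beta\in V$. Write $W_j=w_jm+p_j$ with $p_j\perp m$.

For a set $S$ of nodes, let $v=(w_j,a_j)_{j\in S}$ and let $A$ have columns $a_j$. Define
$$F=Aw,\qquad f=\beta+F,\qquad Jr=(a_j\cdot r,\ w_jr)_{j\in S},\qquad Dv=(nw_j,\ a_j)_{j\in S},$$
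$$\Theta=\kappa I+J^\top J=(\kappa+|w|^2)I+AA^\top,\qquad\Gamma=J\Theta^{-1},\qquad h=\frac{\eta^2}{2BC}.$$
Put $g(f)=\operatorname{softmax}(f)-\mathbf 1/C=f/C+O(|f|^2)$. Let $\xi$ and $r$ be the batch averages of $\xi^{(y^i)}$ and $r^i$. The variables $\xi$ are i.i.d. and centered, with covariance $I/(BC)$ on $V$.

Suppose that the nodes of $S$ are active on all inputs, the others are dead or absent, and $v$ and the $p_j$ are bounded. Then
$$v^+=v+\eta Jr+(\zeta,\zeta'),\qquad\beta^+=\beta+\kappa\eta r,\qquad r=\xi-g(f)+O(\epsilon).\tag{1}$$
The errors in $w$ and $a$ satisfy $|\zeta|\lesssim\eta\epsilon^2|v|$ and $|\zeta'|\lesssim\eta\epsilon$. Multiplying out gives
$$f^+=f+\eta\Theta r+\eta^2(F\cdot r)r+O(|\zeta|+\eta\epsilon|w|+\eta^2\epsilon).\tag{2}$$

> **Lemma A.1 (Confinement).** Let $\eta_t$ be deterministic, nondecreasing and small. Suppose that, before a stopping time $\sigma$, an adapted process satisfies
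> $$|f^+-f|\lesssim\eta_t,\qquad\mathbb E_t|f^+|^2\le(1-c\eta_t)|f|^2+O(\eta_t^2).$$
> Then for each fixed integer $k\ge1$,
> $$\mathbb E\big[|f_t|^{2k};t\le\sigma\big]\lesssim|f_0|^{2k}e^{-c\eta_0t/2}+\eta_t^k,\qquad\mathbb P\Big(\max_{t\le\sigma\wedge T}|f_t|\ge s\Big)\lesssim\frac{|f_0|^{2k}+T\eta_T^{k+1}}{s^{2k}}.$$
> The same holds if $f$ makes a bounded number of additional jumps of size $O(\eta_t)$.

*Proof.* Expand the $k$-th power and use Young's inequality:
$$\mathbb E_t|f^+|^{2k}\le(1-kc\eta_t)|f|^{2k}+O(\eta_t^2|f|^{2k-2}+\eta_t^{2k})\le(1-c\eta_t/2)|f|^{2k}+O(\eta_t^{k+1}).$$
Iteration gives the first bound, and the supermartingale maximal inequality gives the second. For jumps, note that $|f+O(\eta_t)|^{2k}\le2|f|^{2k}+O(\eta_t^{2k})$. It then suffices to divide the process $|f|^{2k}$ by $2$ at each jump. ∎

> **Lemma A.2 (Corrected weights).** Let $b(v)=-Dv+C\,\Gamma F$. There is a smooth symmetric bilinear map $H(v)$ with $H(0)=0$ such that $\tilde v=v-\Gamma f+H[f,f]$ has the following property. If (1) holds, $|f|\le1$, $|v|\lesssim\varrho\lesssim1$ and $\epsilon\lesssim\eta\varrho$, then
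> $$\tilde v^+=\tilde v+h\,b(\tilde v)+(0,\zeta')+O(\eta\epsilon\varrho|\tilde w|)+\varrho(M+Q),\tag{3}$$
> where $\mathbb E_tM=0$, $|M|\lesssim\eta|f|+\eta^2$ and $|Q|\lesssim\eta|f|^3+\eta^{5/2}$.

*Proof.* We repeatedly use $\eta^2|f|\le\eta|f|^3+\eta^{5/2}$. First omit $(\zeta,\zeta')$ from (1) and the error term from (2).

Let primes denote derivatives in $v$, and put $\Lambda(r,s)=\Gamma'[Jr]\,\Theta s$. This bilinear map has norm $O(|v|)$. Taylor expansion gives
$$\Delta(v-\Gamma f)=-\eta\Lambda(r,\Theta^{-1}f)-\eta^2\big(\Lambda(r,r)+(F\cdot r)\Gamma r\big)+O\big(\varrho(\eta^2|f|+\eta^3)\big).$$
Define $H$ by requiring $2H[f,\Theta f]=\Lambda(f,\Theta^{-1}f)$ for all $f$. Since $\Theta\succeq\kappa I$, this Lyapunov equation has a unique symmetric solution. It is smooth and $O(|v|)$. Up to the same error,
$$\Delta\big(H[f,f]\big)=2\eta H[f,\Theta r]+\eta^2H[\Theta r,\Theta r]+\eta H'[Jr][f,f].$$
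Both increments are $O(\varrho(\eta|f|+\eta^2))$, which gives the bound on $M$.

Now take expectations, using
$$\mathbb E_tr=-f/C+O(|f|^2+\eta),\qquad\mathbb E_trr^\top=I/(BC)+O(|f|+\eta).$$
The terms of order $\eta|f|^2$ cancel by the choice of $H$. In an orthonormal eigenbasis $(o_i)$ of $\Theta$, we have $H[\Theta o_i,\Theta o_i]=\frac12\Lambda(o_i,o_i)$. The remaining drift is therefore
$$-h\Big(\sum_i\Lambda(o_i,o_i)+2\Gamma F\Big)+\varrho Q.$$
Differentiating $\Gamma\Theta=J$ yields
$$\Lambda(r,r)=\big(w_j|r|^2,\ (a_j\cdot r)r\big)_j-\Gamma\big(3(F\cdot r)r+|r|^2F\big).$$
Thus $\sum_i\Lambda(o_i,o_i)=Dv-(n+3)\Gamma F$, and the drift is $hb(v)+\varrho Q$. Replacing $b(v)$ by $b(\tilde v)$ costs $O(h\varrho|f|)$.

Finally, restore the omitted terms. We have $\partial_v\tilde v=I+O(|f|)$ and $\partial_f\tilde v=O(\varrho)$. So they change $\tilde v^+$ by
$$(\zeta,\zeta')+O\big((|f|+\eta)(|\zeta|+|\zeta'|)\big)+O\big(\varrho(|\zeta|+\eta\epsilon|w|+\eta^2\epsilon)\big).\tag{4}$$
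This has the form required in (3), because $|w-\tilde w|\lesssim\varrho|f|$. ∎

Since $\Gamma F=O(|v|^2|w|)$, Eq. (3) implies
$$\tilde v^+=(I-hD)\tilde v+(0,\zeta')+O(h\varrho^2|\tilde w|)+\varrho(M+Q).\tag{5}$$

## B Limit flows

For a fixed set $S$, and without sign constraints on $w$, define
$$\text{fast flow:}\quad\dot v=-Jg(f),\ \ \dot\beta=-\kappa g(f);\qquad\qquad\text{slow flow:}\quad\dot v=b(v).$$

We use a standard fact (Falconer, 1983). Suppose that a smooth vector field has a manifold of equilibria whose transverse eigenvalues all have negative real part. Then the map sending a nearby point to its limit is $C^1$.

> **Lemma B.1.** Along the fast flow, $f\to0$ and $v$ converges to a limit $\Phi$. Along the slow flow, $e^\tau v(\tau)\to(0,a_j^\infty)_{j\in S}$. The maps $(v,\beta)\mapsto\Phi$ and $v\mapsto a^\infty$ pull null sets back to null sets.

*Proof.* **Fast flow.** Here $\dot f=-\Theta g(f)$. The function $\log\sum_ce^{f_c}$ on $V$ has gradient $g$, is coercive, and is strongly convex on bounded sets. It decreases at rate at least $\kappa|g|^2$, so $f$ decays exponentially. Since $|\dot v|\le|g||v|$, the vector $v$ converges.

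In the coordinates $(v,f)$ we have $\Phi(v,0)=v$. By the fact above, $\Phi$ is a submersion near $\{f=0\}$. It is invariant under the flow, so it is a submersion everywhere.

**Slow flow.** Since $J^\top Dv=CF$,
$$b(v)=-(I-J\Theta^{-1}J^\top)Dv=-\kappa(\kappa I+JJ^\top)^{-1}Dv.$$
Hence $v\cdot Dv$ decreases, and does so exponentially. Then $\frac{d}{d\tau}|v|\le-|v|+O(|v|^3)$ shows that $y=e^\tau v$ is bounded.

With $q=e^{-2\tau}$, we obtain the autonomous system
$$\dot y=(I-D)y+qC\,J(y)\big(\kappa I+qJ(y)^\top J(y)\big)^{-1}F(y),\qquad\dot q=-2q.$$
The nonlinear term is integrable and $n>1$, so $y$ converges as claimed.

The points with $q=0$ and vanishing $w$-component form a manifold of equilibria, with transverse eigenvalues $1-n$ and $-2$. The limit map is the identity on this manifold, so nearby it is a submersion in $y$ for fixed small $q$. Composing with the flow shows that $v\mapsto a^\infty$ is a submersion. Finally, submersions pull null sets back to null sets. ∎

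The *limit trajectory* starts with $S=\{j:w_j>0\}$. It runs the fast flow, deleting a node whenever its $w_j$ reaches zero. It then passes to the limit of that flow, and runs the slow flow with the same deletion rule.

Call $a\in V$ *irrational* if the coordinate differences $a^{(1)}-a^{(2)}$ and $a^{(1)}-a^{(3)}$ are linearly independent over $\mathbb Q$. Almost every vector is irrational.

> **Lemma B.2.** For almost every initialization:
>
> 1. No $w_j$ is zero initially, and no remaining $w_j$ is zero at the end of the fast flow.
> 2. Nodes are deleted one at a time, each with $\dot w_j<0$ and irrational $a_j$.
> 3. For each node that is never deleted, $a_j^\infty$ is irrational.

*Proof.* We use induction on $|S|$, first for trajectories started in the slow flow and then for those started in the fast flow. The case $S=\emptyset$ is trivial.

Among trajectories with no deletion in the current flow, the exceptional starting points form a null set by Lemma B.1. For the fast flow, this uses the result already obtained for the slow flow.

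Now consider a deletion on the hyperplane $\{w_j=0\}$. Let $Z$ consist of the points of this hyperplane at which another $w_k$ vanishes, or $a_j$ is not irrational, or the state left after deleting $j$ is exceptional. By induction and Fubini's theorem, $Z$ is null in the hyperplane.

Let $\varphi$ be the current flow. The map $(z,s)\mapsto\varphi_{-s}(z)$, with $z$ in the hyperplane, is smooth on an open domain and acts between spaces of equal dimension. It maps the points with $z\in Z$ to a null set. Points at which the flow is tangent to the hyperplane are critical for this map, so their image is null by Sard's theorem. ∎

## C Proof of Thm. 5.1

Fix an initialization as in Lemma B.2. It suffices to take any sequence of tasks with $\eta\to0$ and $\epsilon=o(\eta^{1+\nu/2})$, and to show that the conclusions hold with probability tending to one.

Put $\rho_t=e^{-ht}$, $t_*=\lfloor BC\nu\eta^{-2}\log(1/\eta)\rfloor$ and $\rho_*=\rho_{t_*}\sim\eta^{\nu/2}$. We work on the horizon $t\le t_*+1/h$, where
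$$\epsilon=o(\eta\rho_t),\qquad\sqrt\eta\asymp\rho_*^{n-1}\lesssim\rho_t^{n-1}.\tag{6}$$

**The pruned chain.** Let $R=2+2\max_j|p_j(0)|$. Run SGD, but delete node $j$ at the first time $T_j$ at which $w_j\le R\epsilon$. Call the deletion *clean* if $w_j<-R\epsilon$ at that time. Nodes with $w_j(0)<0$ are deleted cleanly at time zero.

While $v$ is bounded, each $p_j$ moves by $O(\eta\epsilon t_*)=o(1)$. So the nodes still present are active on all inputs, and (1) holds. A cleanly deleted node is inactive on every input allowed by Def. 3.2, and it would never move again under SGD. If all deletions are clean, the pruned chain therefore coincides with SGD.

We stop the chain if $|v_t|>R_0\rho_t$. Here $R_0$ exceeds twice the supremum of $|v|$ on the fast part of the limit trajectory, and twice that of $e^\tau|v|$ on its slow part. After the time $t_1$ defined below, we also stop it if $|f|$ exceeds a small constant. Steps 1–3 show that stopping has vanishing probability.

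**Step 1: the fast phase.** By (1), the chain is an Euler scheme for the fast flow with step $\eta$. Over $O(1/\eta)$ steps, its martingale error has variance $O(\eta)$ and its other errors total $O(\epsilon)$.

Doob's and Grönwall's inequalities give uniform convergence in probability up to the first deletion. By transversality, the same node is deleted and the deletion time converges. We then restart the argument.

A diagonal choice gives deterministic times $t_1$ with $\eta t_1\to\infty$ and $ht_1\to0$, up to which this convergence holds. At these times $f\to0$, and $v$ converges to the starting point of the slow flow.

**Step 2: the slow phase.** For small $f$, we have $f\cdot\Theta g(f)\ge c|f|^2$. A deletion changes $f$ by $O(\eta)$. By (2), Lemma A.1 applies from $t_1$ with $\eta_t=\eta$. It gives $\max_{t\geq t_1}|f_t|\to0$ in probability. It also gives
$$\mathbb E|f_t|^k\lesssim\eta^{k/2}\quad(t\ge1/h),\qquad\mathbb P\Big(\max_{t\ge1/h}|f_t|>\eta^{1/2-\nu/8}\Big)\to0.\tag{7}$$

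Apply Lemma A.2 with $\varrho=\rho_t$. By the moment bounds of Lemma A.1 and by (6), the following sums over the rest of the horizon vanish:
$$\sum_t\mathbb E|Q_t|\to0,\qquad\sum_t\mathbb E|M_t|^2\to0,\qquad\sum_t\frac{\eta\epsilon}{\rho_t}\lesssim\frac{\epsilon}{\eta\rho_*}\to0.\tag{8}$$
A deletion changes $\Theta$ by $O(\rho_t^2)$. It therefore changes $\tilde v$, on the remaining nodes, by
$$O\big(\rho_t(\rho_t^2|f|+|f|^2+\eta)\big).\tag{9}$$
Thus (3) is an Euler scheme for the slow flow with vanishing total error. Also $|v-\tilde v|\lesssim\rho_t|f|$. As in Step 1, the chain and its deletions converge to the limit trajectory on every bounded interval of $\tau=ht$.

**Step 3: the long decay.** Take a large $\tau_0\geq1$ beyond the last deletion of the limit trajectory, and put $t_0=\lceil\tau_0/h\rceil$. Divide (5) by $\rho_{t+1}$.

By (8) and (9), the partial sums of the error terms are uniformly $O(e^{-2\tau_0})+o_{\mathbb P}(1)$. The $a$-components have multiplier $1+O(h^2)$, and the $w$-components have multiplier less than one. Summation by parts shows that the threshold $R_0$ is not reached if $\tau_0$ is large. Moreover,
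$$\max_{t_0\le t\le T_j}\Big|\frac{a_j(t)}{\rho_t}-a_j^\infty\Big|\le O(e^{-2\tau_0})+o_{\mathbb P}(1).\tag{10}$$

For $w$ we need a finer bound. Let $\omega_t=|\tilde w_t|/\rho_t^n$. Variation of constants in (5) gives
$$\omega_t\lesssim1+\sum_{s<t}h\rho_s^2\,\omega_s+\Big|\sum_{s<t}k_sM_s\Big|+\sum_{s<t}k_s|Q_s|+\sum_{\text{deletions}}k_s\big(\rho_s^2|f_s|+|f_s|^2+\eta\big).$$
The sums start at $t_0$, and the weights $k_s\asymp\rho_s^{1-n}$ are deterministic. By (6) and (7),
$$\sum_sk_s^2\,\mathbb E|M_s|^2\lesssim\eta\rho_*^{2-2n}\lesssim1,\qquad\sum_sk_s\,\mathbb E|Q_s|\lesssim\sqrt\eta\,\rho_*^{1-n}\lesssim1.$$
Since $\sqrt\eta\,\rho_s^{3-n}\lesssim\rho_*$, the deletion terms are $O(\rho_*\eta^{-\nu/8}+\eta^{1/2-\nu/4})=o(1)$ with probability tending to one.

Doob's and Grönwall's inequalities now give $\max_t\omega_t=O_{\mathbb P}(1)$. Together with $|w-\tilde w|\lesssim\rho_t|f|$, this yields
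$$|w(t_*)|=O_{\mathbb P}(\sqrt\eta\,\rho_*).\tag{11}$$

**Step 4: every node is deleted.** Consider windows of $O(1/\eta)$ steps after $t_*$, and put $Y_k=\sqrt\eta\sum_{t=t_*}^{t_*+k-1}r_t$. Recall that $r_t=\xi_t+O(|f_t|+\eta)$ and $\mathbb E|f_t|^2\lesssim\eta$. Hence $\sqrt\eta\sum U_tr_t=o_{\mathbb P}(1)$, uniformly on the window, for any bounded predictable $U_t$ that tends uniformly to zero in probability.

Apply this to $\Theta-\kappa I$ and, using (10) with $\tau_0$ arbitrarily large, to $a_j/\rho_*-a_j^\infty$. We obtain
$$\frac{f_{t_*+k}}{\sqrt\eta}=\frac{f_{t_*}}{\sqrt\eta}+\kappa Y_k+o_{\mathbb P}(1),\qquad\frac{w_j(t_*+k)}{\sqrt\eta\,\rho_*}=\frac{w_j(t_*)}{\sqrt\eta\,\rho_*}+a_j^\infty\cdot Y_k+o_{\mathbb P}(1).$$
The second identity holds until node $j$ is deleted.

We have $r=\xi-f/C+O(|f|^2+\eta)$, and $f_{t_*}/\sqrt\eta$ is tight. By Donsker's theorem and Grönwall's inequality, $f/\sqrt\eta$ converges along subsequences to the Ornstein–Uhlenbeck process
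$$dX=-\frac\kappa CX\,ds+\frac\kappa{\sqrt{BC}}\,d\mathcal B_s,$$
where $\mathcal B$ is a Brownian motion on $V$.

Since $a_j^\infty\ne0$, almost surely $\inf_sa_j^\infty\cdot X_s=-\infty$. With (11), this proves $T_j\le t_*+O_{\mathbb P}(1/\eta)$ for every $j$.

**Step 5: every deletion is clean.** We use the renewal theorem for ladder heights (Asmussen, 2003, Ch. VIII). A random walk with bounded, non-arithmetic steps of nonpositive mean almost surely crosses every lower level. As the distance to that level grows, the overshoot converges in law to an atomless limit.

Fix a node with $w_j(0)>0$ and a large number $\ell$. Let $\sigma_j$ be the first time at which $w_j\le\ell\eta\rho_t$. By (6), $\sigma_j\le T_j$. The height $w_j/(\eta\rho_t)$ at time $\sigma_j$ lies in $[\ell-O(1),\ell]$.

If the limit trajectory deletes $j$, then $\sigma_j$ converges, on the relevant time scale, to that deletion time. Otherwise $h\sigma_j\to\infty$, and (10) applies. In either case $(a_j/\rho_t,f)$, evaluated at $\sigma_j$, converges in probability to a deterministic pair $(\bar a,\bar f)$ that does not depend on $\ell$.

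By Lemma B.2, $\bar a$ is irrational. Moreover $\bar a\cdot g(\bar f)\ge0$, because $\dot w_j<0$ at a fast deletion and $\bar f=0$ in the other cases.

For any fixed number of further steps, until deletion, the increments of $w_j/(\eta\rho_{\sigma_j})$ are
$$\bar a\cdot\big(\xi_t-g(\bar f)\big)+o_{\mathbb P}(1).$$
The limiting increments are i.i.d. with nonpositive mean. They are non-arithmetic, since the differences of their values include $(\bar a^{(1)}-\bar a^{(2)})/B$ and $(\bar a^{(1)}-\bar a^{(3)})/B$.

Choose $s>0$ small, and then $\ell$ large. With probability arbitrarily close to one, the limiting walk is already below $-s$ when it first falls below $s$. For fixed $\ell$, this passage time is tight. On this event, up to vanishing probability, the rescaled $w_j$ stays above $s/2$ and then jumps below $-s/2$. Since $R\epsilon/(\eta\rho_{\sigma_j})\to0$, the deletion is clean.

There are finitely many nodes, so part I follows. At all times, the centered outputs on different inputs differ by $O(\epsilon)$. A constant output has loss at least $\log C$, and the cross-entropy is Lipschitz in the logits. This proves part II. ∎

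## D Proof of Thm. 5.3

On the simplex task, only the projection of $p_j$ onto $V$ matters, and we denote it again by $p_j$. The preactivation of node $j$ is $w_j+\epsilon\,p_j\cdot\xi$.

### D.1 Survival for $2<\alpha<2+\nu$

Put $\mu=\epsilon/\eta$. Then $\mu\le\eta^c$ and $\sqrt\eta\le\eta^c\mu^{n-1}$.

Start with $w_j<0$ for $j\ge2$. For node 1, whose index we drop, take $|p-\xi^{(1)}|<\delta$ with $\delta$ small. Take $(w,a,\beta)$ close enough to $(1,0,0)$ that the fast flow keeps $w$ bounded away from zero. For a single node, the slow flow has $\dot w$ proportional to $w$, so it keeps $w$ positive. Let $R_1$ bound $e^\tau|v(\tau)|$ along it.

On bounded slow-time intervals, Steps 1–2 of App. C need only $\epsilon=o(\eta)$. They carry us to $t_0=\lceil\tau_0/h\rceil$, with $\tau_0$ a large constant.

Put $\varrho_t=\rho_t+\mu$, and let $t_2$ be the first time at which $2R_1\rho_t\le\delta\mu$. Call a step a *miss* if the node is inactive on the sampled example. We stop at time $c_1\epsilon^{-2}$, or earlier if one of the following fails:

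- $|v|\le(5R_1+5)\varrho_t$, $|p-\xi^{(1)}|\le2\delta$, and $|f|$ is below a small constant;
- $|a-2\mu\xi^{(1)}|\le8\delta\mu$, from time $t_2$ on;
- $|w|\le\sqrt\eta$, from the first miss on.

We show that early stopping has vanishing probability. The total movement of $p$ is $O(\eta\epsilon\sum_t\varrho_t)=O(\mu+c_1)$, which is less than $\delta$ for small $c_1$.

Write $X\prec Y$ if, for every $s>0$, with probability tending to one, $|X|\le\eta^{-s}Y$ at all times considered. Whenever $f\prec\sqrt\eta$, Azuma's inequality shows that the sums of $M+Q$ over all windows of length at most $1/h$ are $\prec\sqrt\eta$.

**Before the first miss.** Lemma A.1 gives $f\prec\sqrt\eta$. Here $\zeta'=\eta\epsilon(p\cdot\xi)r$ has conditional mean $2h\mu(p+o(1))$, and its fluctuation can be included in $\varrho M$. Thus (5) becomes
$$\begin{aligned}\tilde a^+&=(1-h)\tilde a+2h\mu(p+o(1))+O(h\varrho^3)+\varrho(M+Q),\\ \tilde w^+&=\big(1-nh+O(h\varrho^2)\big)\tilde w+\varrho(M+Q).\end{aligned}\tag{12}$$
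For large $\tau_0$, variation of constants in the first line gives
$$|a-2\mu\xi^{(1)}|\le2R_1\rho_t+5\delta\mu.$$
Up to $t_2$, the sum $\sum h\varrho^2$ is small, and the noise contributes $\prec\sqrt\eta\,\mu^{1-n}\le\eta^c$ to $\tilde w/\rho_t^n$. Hence $w\asymp\rho_t^n\gtrsim\mu^n\gg\epsilon$, and no miss occurs before $t_2$. From $t_2$ until the first miss, $|w|\lesssim\mu^n$.

**The node cannot cross the data.** After $t_2$, an active step changes $w$ by $2\epsilon(\xi^{(1)}\cdot\xi+O(\delta))$. An example of class 1 therefore raises $w$.

An example of another class is active only if $w>\epsilon(1/C-O(\delta))$. It then lowers $w$ by $\epsilon(2/C+O(\delta))$. So we always have $w\ge-\epsilon(1/C+O(\delta))$, and the preactivation on class 1 is at least
$$\epsilon\big(1-2/C-O(\delta)\big)>0.$$
Thus the node stays alive until we stop, and misses occur only on the other classes.

**After the first miss.** The output is now $\beta+O(\sqrt\eta)$. Lemma A.1, applied to $\beta$, again gives $f\prec\sqrt\eta$.

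At a miss, $|w|\lesssim\epsilon$. The step has the form (1), with $\zeta'=O(\eta\epsilon)$ but with the larger error $\zeta=-\eta\,a\cdot r$. This error is positive and of order $\epsilon$. By (4), a miss adds $\zeta(1+o(1))$ to the second line of (12), and $o(\zeta)$ to the first.

Immediately after each miss, $\tilde w\prec\mu\sqrt\eta$. Between misses it obeys (12). Hence $w\prec\mu\sqrt\eta$, and the third stopping condition does not fail.

Now sum the equation for $\tilde w$ over a window of length at most $1/h$. All the errors $\zeta$ have the same sign, so their total is $O(\mu)$. Their effect on $\tilde a$ is therefore $o(\mu)$ per window. The contraction in (12) preserves $|a-2\mu\xi^{(1)}|\le7\delta\mu$.

No stopping condition fails, so the node survives for $c_1\epsilon^{-2}=c_1\eta^{-\alpha}$ steps. ∎

### D.2 Absorption for $1<\alpha<2$

Let $\Pi:\mathbb R^C\to V$ be the orthogonal projection, and let $P$ have columns $p_1,\dots,p_C$. Start with $w_j<0$ for $j>C$, and with $(w,A,P,\beta)$ within $\delta$ of $(\mathbf 1,\Pi,\Pi,0)$.

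Put $\lambda_t=(1+\eta\epsilon/C)^t$. Let $T$ be the first time at which $\lambda_t\ge\log(1/\eta)\sqrt\eta/\epsilon$. Then $T\lesssim\log(1/\eta)/(\eta\epsilon)$. For $t\le T$,
$$\eta^2T+\eta\lambda^2+\epsilon\lambda^2\le\eta^c,\qquad\epsilon^2\lambda^4\le\sqrt\eta\,\lambda.$$
Stop when the deviation
$$\mathcal D=\|A/\lambda-\Pi\|+\|P/\lambda-\Pi\|+|w-\mathbf 1|+|\beta|+|f|$$
exceeds a small constant $c_0$. Expectations below are restricted to times before stopping, and constants do not depend on $\delta$.

Before stopping, all $C$ nodes are active, $\Theta\asymp\lambda^2I$ and $|Aw|\lesssim1$. The exact updates are
$$\Delta w=\eta A^\top r,\qquad\Delta A=\eta rw^\top+\eta\epsilon\,r\xi^\top P,\qquad\Delta P=\eta\epsilon\,\xi r^\top A,$$
$$\Delta f=\eta\Theta r+\eta^2(Aw\cdot r)r+\eta\epsilon(\xi\cdot Pw^+)r,\qquad r=\xi-g(f+\epsilon AP^\top\xi).$$
In particular, $\mathbb E_tr=-f/C+O(|f|^2+\sqrt\eta\lambda)$. Lemma A.1 with $\eta_t=\eta\lambda_t^2$ gives
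$$\mathbb E|f_t|^2\lesssim\delta^2e^{-c\eta t}+\eta\lambda_t^2.\tag{13}$$
It also gives $\max_t|f_t|=O(\delta)$ with probability at least $0.9$.

**Negligible terms.** Let $\mathcal N$ denote any bounded sum of terms of the following three types:

- $O(\eta^2+\eta\epsilon|f|)$;
- $\eta Ur$, where $U$ is a predictable linear map of norm $O(|f|/\lambda^2)$;
- $\eta\epsilon\,U[r\xi^\top-I/C]$, where $U$ is a bounded predictable linear map.

Their conditional means are $O(\eta|f|^2/\lambda^2+\eta^2+\eta\epsilon|f|+\eta\epsilon^2\lambda^2)$. Their martingale parts have total variance $O(\eta^2T)$. By (13) and Doob's inequality, for deterministic weights $0\le k_s\le\lambda_s$,
$$\mathbb E\max_{t'\le t}\Big|\sum_{s<t'}k_s\mathcal N_s\Big|\lesssim\delta^2+\eta^c\max_{s\le t}k_s.\tag{14}$$

**Corrected variables.** Put $u=\Theta^{-1}f$. Since $|Aw|\lesssim1$, the increment $\Delta\Theta$ is $\eta$ times a bounded predictable linear function of $r$, plus $O(\eta\epsilon\lambda^2)$. Expanding $\Delta u=\Theta^{-1}\Delta f+\Delta(\Theta^{-1})f^+$ gives
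$$\Delta u=\eta r+\lambda^{-2}\big(O(\eta\epsilon|Pw|)+\mathcal N\big).$$
Set $\hat w=w-A^\top u$, $\hat A=A-uw^\top$ and $\hat\beta=\beta-u$. Substituting the updates, we find
$$\begin{aligned}\Delta\hat w&=O(\eta\epsilon|Pw|/\lambda)+\mathcal N,&\Delta\hat A&=\tfrac{\eta\epsilon}CP+O(\eta\epsilon|Pw|/\lambda^2)+\lambda\mathcal N,\\ \Delta\hat\beta&=O(\eta\epsilon|Pw|/\lambda^2)+\mathcal N,&\Delta P&=\tfrac{\eta\epsilon}C\hat A+\lambda\mathcal N.\end{aligned}\tag{15}$$
The difference $\hat A-P$ has multiplier $1-\eta\epsilon/C$, and the sum $\hat A+P$ has multiplier $1+\eta\epsilon/C$.

Since $\hat Aw=-\hat\beta+O(|f|)$, we have $|Pw|\lesssim\|\hat A-P\|+|\hat\beta|+|f|$. By (13)–(15), the quantity $\psi_t=\mathbb E|P_tw_t|$ satisfies
$$\psi_t\lesssim\delta+\eta^c\lambda_t+\sum_{s<t}\eta\epsilon\lambda_s^{-2}\psi_s.$$
Grönwall's inequality gives $\psi_t\lesssim\delta+\eta^c\lambda_t$. Hence $\sum_{t\le T}\eta\epsilon\psi_t/\lambda_t\lesssim\delta+o(1)$.

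Return to (15), and use (14) with bounded weights. The expected maximal displacements of $\hat w$, $\hat\beta$ and $(\hat A+P)/\lambda$ are $O(\delta)+o(1)$. Summation by parts gives the same bound for $(\hat A-P)/\lambda$. The corrected and original variables differ by $O(|f|)$.

By Markov's inequality, for small $\delta$, we have $\mathcal D<c_0$ up to time $T$ with probability at least $3/4$. On this event, the output on class $y$ at time $T$ is
$$f_T+\epsilon\lambda_T^2\big(\xi^{(y)}+O(c_0)\big).$$
By (13), $f_T=O_{\mathbb P}(\sqrt\eta\lambda_T)=o_{\mathbb P}(\epsilon\lambda_T^2)$. So every input is classified correctly with probability at least $3/4-o(1)$. ∎

## E Proof of Thm. 5.4

Let $W^{(1)},\dots,W^{(L+1)}$ be the weight matrices. Put $u_0=m$, and let $u_l$ be the initial activations of layer $l$ on input $m$. For $\bar r=e_y-e_{y'}$ with $y\ne y'$, let $\delta_l$ be the gradient of $\bar r\cdot O(m)$ with respect to the preactivations of layer $l$. In particular $\delta_{L+1}=\bar r$. Put $I_l=\{j:\delta_{l,j}>0\}$.

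**The initial event.** At a fixed nonzero input, the Jacobian of a bias-free Gaussian ReLU network has the law obtained by replacing its gates with independent fair coins, when ties at zero are broken at random (Hanin and Nica, 2020; Bartlett et al., 2021, Lemma 2.1).

Apply this to the layers above $l$, given $u_l\ne0$. Except with probability $L2^{-N}$, the gradient with respect to $u_l$ has nonzero coordinates with independent fair signs. Given $u_{l-1}\ne0$, the nodes of layer $l$ are independently active with probability $1/2$.

Take a union bound over $l$ and $\bar r$. With probability at least $1-2C^2L^2(3/4)^N$, every $I_l$ is nonempty and $\delta_l$ is nonzero on every active node. Fix such weights. Almost surely, no preactivation vanishes and $O(m)$ has a unique largest coordinate $\hat y$.

Put $s=\eta K\to\infty$. All limits below are uniform over the inputs.

**The first mistake.** Examples of class $\hat y$ produce updates that are exponentially small in $K$. After a geometric number of them, an example of a class $y\ne\hat y$ arrives. Its residual tends to $\bar r=e_y-e_{\hat y}$, so after this step
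$$W^{(l)}/s\to\delta_l\,u_{l-1}^\top.$$
The preactivations of layer $l$, divided by $Ks^l$, then tend to $c_l\delta_l$. Here $c_1=1$ and $c_{l+1}=c_l\,u_l\cdot(\delta_l)_+>0$.

The network now predicts $y$ everywhere, with margin of order $Ks^{L+1}$. All first-layer nodes outside $I_1$ are dead.

**The second mistake.** Examples of class $y$ again have negligible effect. The next example of a class $y''\ne y$ has residual tending to $e_{y''}-e_y$. Its inner product with $\bar r$ is at most $-1$.

Backpropagate this residual through the rank-one limits. The gradient at layer $l$, divided by $s^{L+1-l}$, tends to a negative multiple of the restriction of $u_l$ to $I_l$. This follows by downward induction, because $\sum_{j\in I_l}\delta_{l,j}u_{l,j}>0$.

Each first-layer row $j\in I_1$ therefore receives the update $-s^{L+1}(c\,u_{1,j}\,m+o(1))$, with $c>0$. This dominates its previous size $O(s)$, so the node dies. The output is now identically zero, and all later updates vanish. ∎

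## F Limitations

- Thm. 5.1 treats one trained hidden layer, balanced classes and a constant learning rate. Its constants depend on the width and the initialization in a way we have not quantified.
- An almost-everywhere statement does not cover output biases initialized at exactly zero.
- Thm. 5.3 holds on open sets of initializations. These have positive Gaussian probability, which may be small.
- Part I of Thm. 5.3 proves optimality for collapse on the time scale of Thm. 5.1. It does not decide whether the surviving network eventually learns.
- Collapse of fully trained deep networks at stable learning rates remains open.
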